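# The Order of a Robust Hedge in Multi-Period Multi-Asset Martingale Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

In martingale optimal transport (MOT), a robust hedge may depend on the entire price history. We ask how many past dates it has to read at once. A strategy has *order* $k$ if each position is a sum of arbitrarily many terms, each involving at most $k$ past dates. Order $m$ suffices for payoffs with $m$ fixings, but we show that no bounded order suffices for a barrier. With $N$ monitoring dates, any number of assets and nondegenerate marginals, if $k=o(\sqrt{\log N/\log\log N})$, then a knock-in claim is asymptotically priced as if it had already knocked in. In the other direction, the classical bound for a knock-in digital is recovered when $k/\log^2N\to\infty$. The main ingredient is a process that makes a large excursion with probability near one, yet has the same $k$-dimensional marginals as a martingale that is constant with probability near one. It also shows that Doob's maximal inequality and the martingale convergence theorem fail for weak martingales of every order. We apply the results to worst-of autocallable options.

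## 1. Introduction

Martingale optimal transport bounds the price of an exotic derivative over all martingales that match the vanilla option market. Its dual problem looks for the cheapest hedge made of vanilla options and dynamic trading. Che, Lim and Sun [8] prove dual attainment for any number of assets and dates, and they compute both sides for a worst-of autocallable.

Two extreme amounts of memory appear in that paper. Its Definition 2.1 conditions each increment on the current price vector alone. Its dual problem and its linear program use the whole history, so the number of martingale constraints is exponential in the number of dates. A natural hierarchy lies in between, in which each increment is conditioned on any $k$ past dates. For fixed $k$, the number of constraints on a given grid is polynomial in the number of dates. On the dual side, the hedger may combine any number of rules, provided that each rule reads at most $k$ dates.

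This paper asks which level of the hierarchy is needed for barrier features, such as the triggers of an autocallable. One might expect a fixed level to be enough. For random walks, for example, four-wise independence already gives Kolmogorov's maximal inequality [14]. We show that the required order is unbounded and lies between two powers of $\log N$.

**Contributions.** We identify the limiting price of knock-in claims at every order $o(\sqrt{\log N/\log\log N})$ (Theorem 3.2). We recover the classical knock-in bound at orders above $\log^2N$ (Theorem 3.3). We also show that no finite order preserves Doob's maximal inequality or almost sure convergence (Theorem 3.4).

**Organization.** Section 2 defines the hierarchy. Section 3 states the results and explains the construction. Section 4 treats the worst-of autocallable, and Section 5 lists open questions. All proofs are in Section 6.

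### 1.1 Related Literature

Duality and dual attainment in MOT were developed in [2, 3, 17], and for several assets in [7, 8, 10]. Robust bounds for barrier options go back to Brown, Hobson and Rogers [5], whose hedges trade at the first passage time. Markovian state variables are used to reduce the size of MOT problems in [11]. Martingale properties relative to restricted classes of strategies are studied in [9].

Martingales of order one are the weak martingales of Nelson [15]. Föllmer, Wu and Yor [12] construct non-Brownian processes with the $k$-dimensional marginals of Brownian motion. In their setting, chaining still controls the running maximum. Pitman [18] shows that one-dimensional marginals need not determine whether a martingale converges. Narayanan [14] shows that pairwise independent walks can violate Kolmogorov's inequality, whereas four-wise independent walks cannot. We know of no earlier result deciding whether a finite-order *martingale* property implies a maximal inequality.

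Our proofs borrow several tools:

- the duality between low-order marginals and low-degree functions [1, 4];
- the use of Markov's polynomial inequality to bound degrees [16];
- Harris's coding of branching processes by random walk excursions, together with size-biased spines [13];
- the dyadic decomposition of Rademacher and Menshov.

### 1.2 Applications in Quantitative Finance

Strategies of order $k$ include buy-and-hold positions sized by $k$ fixings and deltas computed from a window of $k$ dates. They also include polynomials of degree $k$ in any number of bounded single-date features. Our lower bound covers all of these together. It is a structural statement: the constants are far too large to give numerical conclusions for daily monitoring.

## 2. Problem Formulation

### 2.1 Market Setting and Marginal Information

For each asset $i\in[d]$, let $(\mu_i^s)_{s\in[0,1]}$ be probability measures on $(0,\infty)$ with finite means, increasing in convex order. The trading dates are $t=0,\dots,N$, with marginals $\mu_{t,i}:=\mu_i^{t/N}$. Write $u_\mu(x)=\int|x-y|\,d\mu(y)$ for the potential function. Our lower bound uses the following nondegeneracy condition.

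**Assumption (A).** There is $s_0\in[0,1)$ such that, for every compact interval $I\subset(0,\infty)$, some $\gamma>0$ satisfies

$$
\mu_i^s\ge\gamma\,\mathrm{Leb}\quad\text{and}\quad u_{\mu_i^{s'}}-u_{\mu_i^s}\ge\gamma(s'-s)\qquad\text{on } I,
$$

for all $i\in[d]$ and $s_0\le s\le s'\le1$.

In a local volatility model, Dupire's formula gives $\partial_su=\sigma^2x^2\times\text{density}$. So (A) holds when the volatility and the density are locally bounded below. Black–Scholes marginals satisfy (A), as well as the irreducibility hypothesis of [8].

### 2.2 Vectorial Martingale Transports of Order $k$

**Definition 2.1.** An integrable process $X$ is a *martingale of order $k$* if

$$
\mathbb E\big[g((X_s)_{s\in S})\,(X_{t+1}-X_t)\big]=0\tag{2.1}
$$

for every $t$, every $S\subset\{0,\dots,t\}$ with $|S|\le k$, and every bounded Borel $g$. Equivalently, $X$ is a martingale along any $k+1$ dates.

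Let $\mathrm{VMT}^N_k$ be the set of laws of $\mathbb R^d$-valued martingales of order $k$ with $X_{t,i}\sim\mu_{t,i}$. Let $\mathrm{VMT}^N$ be the subset of true martingale laws. For a bounded Borel payoff $c$, put

$$
P_k^N(c)=\sup_{\pi\in\mathrm{VMT}^N_k}\mathbb E_\pi[c],\qquad P^N(c)=\sup_{\pi\in\mathrm{VMT}^N}\mathbb E_\pi[c].
$$

The prices $P_k^N(c)$ decrease in $k$ and equal $P^N(c)$ at $k=N$. Two processes have *the same $k$-marginals* if their laws agree on every set of at most $k$ dates. A process with the same $(k+2)$-marginals as a martingale is a martingale of order $k$.

### 2.3 Dual Problem and Financial Interpretation

A strategy $h$ has *order $k$* if each $h_t$ is a finite sum of bounded Borel functions, each depending on at most $k$ of $x_0,\dots,x_t$. Suppose such a strategy and options $\phi_{t,i}\in L^1(\mu_{t,i})$ satisfy

$$
\sum_{t,i}\phi_{t,i}(x_{t,i})+\sum_{t<N}h_t(x_0,\dots,x_t)\cdot(x_{t+1}-x_t)\ge c(x)\qquad\text{for all }x.
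$$

By (2.1), the cost $\sum_{t,i}\mu_{t,i}(\phi_{t,i})$ is then at least $P_k^N(c)$. For bounded upper semicontinuous $c$, the usual minimax argument [2, 20] shows that the infimum of these costs equals $P_k^N(c)$. We do not use this converse in the proofs.

## 3. Main Theoretical Results

### 3.1 Payoffs with Finitely Many Fixings

Fix $m\ge1$ and dates $t_1<\dots<t_m$, which may depend on $N$. A *fixing payoff* is a bounded Borel function $f(x_{t_1},\dots,x_{t_m})$. For these payoffs the hierarchy terminates, by the standard Markovian projection argument (compare [6, 11]).

**Proposition 3.1.** If $f$ is a fixing payoff and $k\ge m$, then $P_k^N(f)=P^N(f)$.

### 3.2 Main Result: The Order Needed for a Barrier

Let $O\subset(0,\infty)^d$ be open and nonempty, and let $H_N=\{x:\ x_t\in O\text{ for some }t\}$. Given fixed bounded Borel functions $f_0\le f_1$ of the $m$ fixings, consider the knock-in claim

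$$
c_N=f_1\mathbf 1_{H_N}+f_0\mathbf 1_{H_N^c}.\tag{3.1}
$$

**Theorem 3.2.** Assume (A), and let $m\le k_N=o\big(\sqrt{\log N/\log\log N}\big)$. Then

$$
\lim_{N\to\infty}\big(P^N_{k_N}(c_N)-P^N(f_1)\big)=0 .
$$

In particular, $P^N_{k_N}(\mathbf 1_{H_N})\to1$, wherever the set $O$ lies.

At these orders, the superhedger asymptotically gains nothing from the fact that the barrier may never be reached. A higher power of $\log N$ changes this.

**Theorem 3.3.** Let $O=\{x:\min_ix_i<B\}$ with $B>0$. If $k_N/\log^2N\to\infty$, then

$$
\limsup_{N\to\infty}P^N_{k_N}(\mathbf 1_{H_N})\le\sum_{i=1}^d\ \inf_{K>B}\frac{\int(K-x)^+\,d\mu_i^1(x)}{K-B}.\tag{3.2}
$$

Each summand is the classical bound of [5], obtained by holding puts and trading at the first passage time. Assumption (A) is not needed for Theorem 3.3.

The construction behind Theorem 3.2 also has a purely probabilistic consequence.

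**Theorem 3.4.** Fix $k\ge1$.

1. For $1\le p<\infty$, the best constant $C$ in $\|\max_{t\le N}|X_t|\|_p\le C\|X_N\|_p$, over real martingales of order $k$, is at least $c_{k,p}(\log N/\log\log N)^{1/p}$ for large $N$, where $c_{k,p}>0$.
2. For every $\varepsilon>0$, there is a $[-1,2]$-valued process $(X_t)_{t\ge0}$ with the same $k$-marginals as a martingale that, with probability at least $1-\varepsilon$, takes each of the values $0$ and $1$ infinitely often.

### 3.3 Intuitive Explanation and Invisible Excursions

Theorem 3.2 follows from the fact that a visit to $O$ can be inserted into any calibrated model.

**Proposition 3.5.** Under the assumptions of Theorem 3.2, fix $\varepsilon>0$. For all large $N$ and every $\pi\in\mathrm{VMT}^N$, there are processes $X$ and $Y\sim\pi$ on a common space such that:

1. $X$ has the same $(k_N+2)$-marginals as an element of $\mathrm{VMT}^N$;
2. with probability at least $1-\varepsilon$, the path $X$ enters $O$ and $X_{t_j}=Y_{t_j}$ for all $j\le m$.

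The inserted piece comes from the following lemma, which is the core of the paper.

**Lemma 3.6.** For each integer $\ell\ge1$ there is a constant $C_\ell$ with the following property. Let $k\ge1$ and $R\ge C_\ell k^2$ be integers, and put $q=C_\ell k^2/R$. Then there are $n\le R^{C_\ell R}$ and processes $(\xi_t)_{t=0}^n$ and $(\xi'_t)_{t=0}^n$, starting at $0$ and taking values in $[-1/\ell,1+1/\ell]$, such that:

1. $\xi$ is a martingale and $\mathbb P(\xi\equiv0)\ge1-q$;
2. $\xi'$ has the same $k$-marginals as $\xi$;
3. $\mathbb P(\max_t\xi'_t=1,\ \xi'_n=0)\ge1-q$.

The excursion of $\xi'$ is a staircase of about $R$ small steps, each much shorter in time than the one below it. Consider a nonnegative sum $F$ of functions of $k$ dates, with bounded expectation under all martingales.

At any level, a martingale can attach about $R$ small excursions to the staircase and still survive with probability bounded below. The expectation of $F$ is a polynomial of degree at most $k$ in the density of these excursions. Markov's inequality therefore shows that one excursion has effect $O(k/R)$, and that the interaction between excursions is $O(k^2/R^2)$.

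Adding these first-order effects over the $R$ levels would prove nothing. However, a random walk excursion consists of one step followed by, on average, one excursion of the next level. The first-order effects therefore telescope, leaving a total of $O(k^2/R)$.

## 4. Case Study: Worst-of Autocallable Option

Consider a worst-of autocallable with call dates $t_1<\dots<t_m=N$ and strike $K$. Its coupons form a fixing payoff $\Gamma$. If the note is never called and has knocked in, the holder loses $(K-\min_ix_{N,i})^+$. In [8] the knock-in barrier is observed at maturity, and in [7] on the call dates. Both versions are fixing payoffs, so order $m$ prices them exactly, however many trading dates are added.

Now let the barrier be observed on every trading date. The negative of the payoff has the form (3.1), with

$$
O=\{\min_ix_i<B_{\rm KI}\},\qquad f_0=-\Gamma,\qquad f_1=-\Gamma+\mathbf 1_{\{\text{not called}\}}(K-\min_ix_{N,i})^+ .
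$$

By Theorem 3.2, the lower price at any fixed order $k\ge m$ is asymptotically the lower price of a note that has already knocked in. The holder's conditional capital protection is valued at zero. Likewise, if the call trigger is observed on every date, there are calibrated models of order $k$ in which the note is called with probability tending to one.

The discrepancy can be nearly maximal. Take one-year Black–Scholes marginals with unit spot and $20\%$ volatility, and let $B_{\rm KI}=0.6$. With puts struck at $0.65$, each summand in (3.2) is below $0.02$. For two assets, the knock-in digital is therefore worth less than $0.04$ under every calibrated martingale. Its price at any fixed order tends to $1$.

The one-step condition $\mathbb E[X_{t+1}\mid X_t]=X_t$ is weaker than order one. So Definition 2.1 of [8] must be read with conditioning on the full history, as in the linear program of that paper, for the duality stated there to hold.

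## 5. Conclusion and Future Work

Hedges of bounded order price finitely many fixings exactly, but they are asymptotically blind to a barrier monitored on all dates. For a knock-in digital whose classical bound is below one, the first useful order lies between $(\log N)^{1/2-o(1)}$ and $(\log N)^{2+o(1)}$.

**Future work.** We have not determined the exponent. Also, Theorem 3.3 recovers the classical bound (3.2), which can exceed the exact value $P^N$. We do not know whether a polylogarithmic order approximates $P^N$ for every barrier payoff.

## 6. Proofs of Main Results

We use two classical results.

- *Markov's inequality.* A polynomial $Q$ of degree at most $D$ satisfies $\sup|Q'|\le2D^2L^{-1}\sup|Q|$ on any interval of length $L$.
- *Strassen's theorem* [19]. Probability measures on $\mathbb R$ with a common finite mean and nondecreasing potentials are the marginals of a martingale.

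**Lemma 6.1.** Let $\Phi$ be a polynomial of degree at most $k$, let $A\ge k$, and suppose $|\Phi(u)|\le e^{Au}$ on $[0,1]$. Then, for an absolute constant $C$ and all $u\in[0,1]$,

$$
|\Phi'(0)|\le CkA,\qquad|\Phi(u)-\Phi(0)-u\Phi'(0)|\le C(kAu)^2e^{Au}.
$$

*Proof.* The polynomial $Q(y)=\Phi(y/A)(1-y/k)^k$ has degree at most $2k$ and is bounded by $1$ on $[0,k]$. Hence $|Q'|\le8k$ and $|Q''|\le64k^2$ there.

On $[0,\frac12]$, the function $(1-y/k)^{-k}$ and its first two derivatives are bounded by $16$. So the first two derivatives of $y\mapsto\Phi(y/A)$ are $O(k)$ and $O(k^2)$ on this interval. This gives the first bound, and Taylor's formula gives the second when $Au\le\frac12$. When $Au>\frac12$, the second bound follows from the first and the triangle inequality. $\square$

### Proof of Lemma 3.6

Constants depend only on $\ell$. By enlarging $C_\ell$, we may assume that $R$ is large and that $k\le R$. Put

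$$
M=\ell R,\qquad T=M+R,\qquad p=R^{-2},\qquad W=R^3,\qquad b=R^5 .
$$

We work with paths that start at $0$ and take values in $\{-R,\dots,T\}$, and we divide by $M$ at the end.

**Step 1: blocks and excursions.** Every block of dates begins with a date called its *head*. A $T$-block consists of its head alone. For $1\le j<T$, a $j$-block consists of its head followed by $b+W+1$ consecutive $(j+1)$-blocks, called its *slots*. The time axis is date $0$ followed by $W$ consecutive $1$-blocks. Thus $n\le W(b+W+2)^T\le R^{CR}$.

A *$j$-excursion* is a random path on a $j$-block, with value $j$ at the head. If $j=T$, it *fails* at once. Otherwise it draws $a$ uniformly from $\{1,\dots,b\}$ and stays at $j$ during the first $a$ slots. In each of the next $W+1$ slots, it independently does one of the following:

- with probability $p$, it runs an independent $(j+1)$-excursion on the slot;
- with probability $p$, it moves to $j-1$ at the head of the slot, stays there until the end of the block, and *succeeds*;
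- with probability $1-2p$, it stays at $j$ throughout the slot.

It fails if one of its sub-excursions fails, or if the $W+1$ slots pass without the downward move. After a failure the path stays constant forever. Upward and downward moves are always equally likely, so an excursion is a martingale.

Let $r_j$ be the failure probability, and put $\lambda_j=1-p(1+r_{j+1})\le1-p$. Then $r_T=1$ and

$$
1-r_j=\sum_{w=0}^Wp\lambda_j^w=\frac{1-\lambda_j^{W+1}}{1+r_{j+1}},\qquad\text{so}\qquad r_j\le\frac{r_{j+1}}{1+r_{j+1}}+e^{-R}.
$$

Backward induction gives $r_j\le(T-j+1)^{-1}+(T-j)e^{-R}$. In particular,

$$
r_j\le2/R\qquad\text{for }j\le M+1.\tag{6.1}
$$

A *good $j$-excursion* is a $j$-excursion conditioned on success. For $j\le M$, its law is as follows.

- The variable $a$ is uniform, and an independent $w\in\{0,\dots,W\}$ has weights proportional to $\lambda_j^w$.
- The downward move occurs at the head of slot $a+w+1$.
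- Each of the *active* slots $a+1,\dots,a+w$ is independently *filled* with a good $(j+1)$-excursion, with probability $p_j=p(1-r_{j+1})/\lambda_j\le2p$.

Write $\mathbb E^\circ$ for expectation when $(a,w)$ has this law. Comparison with the untruncated geometric law gives

$$
\mathbb E^\circ(pw)^2\le2,\qquad\omega_j:=p_j\mathbb E^\circ w=\frac{1-r_{j+1}}{1+r_{j+1}}+O(Re^{-R})=1+O(1/R).\tag{6.2}
$$

**Step 2: staircases.** A *staircase of height $j$* is a path $x$ together with a family $\mathcal A$ of $(j+1)$-blocks on which $x=j$, built as follows. At height $0$, take $x\equiv0$ and let $\mathcal A$ be the family of all $W$ $1$-blocks. To pass from height $j-1$ to height $j$, choose $\mathcal B\in\mathcal A$, $a\in\{1,\dots,b\}$ and $w\in\{0,\dots,W\}$. Raise $x$ by $1$ on the head and the first $a+w$ slots of $\mathcal B$. The new family consists of the $w$ active slots of $\mathcal B$. A staircase of height $j$ has $2j$ unit steps, has maximum $j$, and ends at $0$.

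Define random staircases $(x^j,\mathcal A_j)$ for $0\le j\le M$. At stage $j$, choose $\mathcal B_{j-1}$ uniformly from $\mathcal A_{j-1}$ and choose $a$ uniformly. Choose $w$ independently from the *size-biased* law, with weights proportional to $w\lambda_j^w$. Finally, choose $\mathcal B_M$ uniformly from $\mathcal A_M$.

Let $\mathcal F$ be the space of sums of functions of at most $k$ dates, and let $\mathcal M$ be the set of martingale laws on our finite path space. We claim that

$$
F\in\mathcal F,\quad F\ge0,\quad\max_{\nu\in\mathcal M}\nu(F)\le1\quad\Longrightarrow\quad\big|\mathbb EF(x^M)-F(0)\big|\le Ck^2/R.\tag{6.3}
$$

Fix such an $F$ for Steps 3 and 4.

**Step 3: an a priori bound.** Let $(x,\mathcal A)$ be a staircase of height $j\le M$, and let $w=|\mathcal A|$. Fill each block of $\mathcal A$ independently, with probability $u$, by a good $(j+1)$-excursion. Let $\Phi_{x,\mathcal A}(u)$ be the expectation of $F$ on the resulting path.

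Any $k$ dates meet at most $k$ of these blocks, so $\Phi_{x,\mathcal A}$ is a polynomial of degree at most $k$. Moreover,

$$
\Phi_{x,\mathcal A}(0)=F(x),\qquad\Phi'_{x,\mathcal A}(0)=\sum_{\mathcal B\in\mathcal A}e(x,\mathcal B),
$$

where $e(x,\mathcal B):=\mathbb EF(x\text{ with }\mathcal B\text{ filled})-F(x)$. We show that

$$
0\le\Phi_{x,\mathcal A}(u)\le e^{2\ell}e^{10uw/R}\qquad(0\le u\le1).\tag{6.4}
$$

Fix $v$ blocks of $\mathcal A$ to be filled. We build a martingale that attempts the $2j$ steps of $x$ and the $v$ upward steps into the heads of these blocks.

- An upward step from $y\in[0,M]$ is made with probability $(y+R)/(y+R+1)$. Otherwise the path jumps to $-R$ and stops.
- A downward step from $y\in[1,M]$ is made with probability $(T-y)/(T-y+1)$. Otherwise the path jumps to $T$ and stops.
- On the $v$ blocks, the martingale runs unconditioned excursions.

Each attempted step is made with probability at least $e^{-1/R}$. By (6.1), everything succeeds with probability at least

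$$
e^{-(2M+v)/R}(1-2/R)^v\ge e^{-2\ell-5v/R}.
$$

Conditionally on success, the path is $x$ with the $v$ blocks filled. Since $F\ge0$, its conditional expectation is at most $e^{2\ell+5v/R}$. Averaging over the binomial variable $v$ proves (6.4).

Lemma 6.1 therefore applies to $e^{-2\ell}\Phi_{x,\mathcal A}$, with $A=k+10w/R$. Since $pw\le R$ and $k\le R$, we have

$$
Ap_j\le(2+20pw)/R\le22.\tag{6.5}
$$

**Step 4: telescoping.** Put $e_j=\mathbb E\,e(x^j,\mathcal B_j)$. At height $0$ we have $w=W$, so

$$
|e_0|=|\Phi'_{x^0,\mathcal A_0}(0)|/W\le Ck(k/W+10/R)\le Ck/R .
$$

Let $1\le j\le M$. Filling $\mathcal B_{j-1}$ with a good $j$-excursion amounts to two operations. First draw $(a,w)$ from the unbiased law and form the corresponding staircase $(x,\mathcal A)$ of height $j$. Then fill each active slot with probability $p_j$. Let $\mathbb E^\circ$ also average over $(x^{j-1},\mathcal B_{j-1})$. By Lemma 6.1, (6.2) and (6.5),

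$$
\mathbb EF(x^{j-1})+e_{j-1}=\mathbb E^\circ\Phi_{x,\mathcal A}(p_j)=\mathbb E^\circ F(x)+p_j\mathbb E^\circ\Phi'_{x,\mathcal A}(0)+O(k^2/R^2).\tag{6.6}
$$

Consider the first term on the right. Given $(x^{j-1},\mathcal B_{j-1})$, the path $x$ depends only on $a+w$. Under either law of $w$, this sum is within total variation distance $W/b=R^{-2}$ of the uniform law on $\{1,\dots,b\}$. By (6.4), $0\le F\le e^{2\ell}$ on staircases. Hence

$$
\mathbb E^\circ F(x)=\mathbb EF(x^j)+O(R^{-2}).
$$

For the second term, size-biasing gives the exact identity

$$
p_j\mathbb E^\circ\Phi'_{x,\mathcal A}(0)=p_j\mathbb E^\circ\sum_{\mathcal B\in\mathcal A}e(x,\mathcal B)=\omega_je_j .
$$

By Lemma 6.1, (6.2) and (6.5), the left side is $O(k/R)$. Since $\omega_j=1+O(1/R)$, it follows that $e_j=O(k/R)$ and $\omega_je_j=e_j+O(k/R^2)$. Thus (6.6) becomes

$$
\mathbb EF(x^j)-\mathbb EF(x^{j-1})=e_{j-1}-e_j+O(k^2/R^2).
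$$

Summing over $j=1,\dots,M$ proves (6.3).

**Step 5: separation.** Put $\delta=Ck^2/R$, with $C$ from (6.3). By homogeneity, every nonnegative $F\in\mathcal F$ satisfies

$$
\mathbb EF(x^M)\le F(0)+\delta\max_{\nu\in\mathcal M}\nu(F).\tag{6.7}
$$

Consider the linear functionals $F\mapsto F(0)+\delta\nu(F)-\rho(F)$ on $\mathcal F$, where $\nu\in\mathcal M$ and $\rho$ is a nonnegative measure. They form a closed convex set, being the sum of a polytope and a finitely generated cone.

Suppose the functional $F\mapsto\mathbb EF(x^M)$ lies outside this set. Then some $F\in\mathcal F$ satisfies $\mathbb EF(x^M)>F(0)+\delta\nu(F)-\rho(F)$ for all $\nu$ and $\rho$. Varying $\rho$ forces $F\ge0$, which contradicts (6.7).

Hence, for some $\nu$ and $\rho$, the measures

$$
\mathrm{Dirac}_0+\delta\nu\qquad\text{and}\qquad\mathrm{Law}(x^M)+\rho
$$

agree on $\mathcal F$. Since $1\in\mathcal F$, both have mass $1+\delta$. Normalize them and divide the paths by $M$. The first is the required law of $\xi$, and the second is the required law of $\xi'$. $\square$

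### Proof of Proposition 3.5

We obtain probability $1-4\varepsilon$, which suffices, and we assume $\varepsilon<1$. The norm $|\cdot|$ is the maximum norm. All limits as $N\to\infty$ are uniform in $\pi$ and in the fixing dates.

**Step 1: parameters.** Fix $z\in O$. By convex order, $\mu_i^s((0,\alpha))\le2\mu_i^1((0,2\alpha))$, and the means do not depend on $s$. We can therefore choose $0<\alpha<\beta$ such that

$$
z\in\mathcal K:=[\alpha,\beta]^d,\qquad\sum_i\mu_i^s([\alpha,\beta]^c)\le\varepsilon\quad\text{for all }s.
$$

Choose $\ell$ with $(\beta-\alpha)/\ell\le\alpha/4$. Let $\gamma$ be given by (A) for $I=[\alpha/2,\beta+\alpha/2]$. Fix $\eta\in(0,1)$ so small that

$$
z+[-\eta,\eta]^d\subset O,\qquad4\eta^{1/4}\le\alpha/4,\qquad\sqrt\eta\le\varepsilon,\qquad39\eta^{1/4}\le\varepsilon\gamma(1-s_0).\tag{6.8}
$$

Apply Lemma 3.6 with $k_N+3$ in place of $k$, and with $R=\lfloor\log N/(2C_\ell\log\log N)\rfloor$. Then $n\le\sqrt N$ and $q\to0$.

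Let $Y\sim\pi$ and $\psi(y)=\sum_i\sqrt{1+y_i^2}$. The numbers $\mathbb E\psi(Y_{t+n+2})-\mathbb E\psi(Y_t)$ are nonnegative, and their sum over $t$ is $O(n)$. So they are $O(N^{-1/2})$ on a set $\Theta$ of dates in $[s_0N,N-n-2]$ with $|\Theta|\ge(1-s_0)N/3$.

By strict convexity, $\psi(y')-\psi(y)-\nabla\psi(y)\cdot(y'-y)$ is bounded away from zero when $y\in\mathcal K$ and $|y'-y|>\eta$. The martingale property of $Y$ therefore gives

$$
\max_{t\in\Theta}\mathbb P\big(Y_t\in\mathcal K,\ |Y_{t+n+2}-Y_t|>\eta\big)\to0.\tag{6.9}
$$

**Step 2: inserting the martingale $\xi$.** Take the following variables, independent of each other and of $Y$: the process $\xi$, a uniform $\theta\in\Theta$, uniform vectors $U,V\in[-1,1]^d$, and $\kappa\in\{0,1\}$ with $\mathbb P(\kappa=0)=\sqrt\eta$. Put

$$
\theta'=\theta+n+2,\qquad G=\{\kappa=1,\ |Y_{\theta'}-Y_\theta|\le\eta\},\qquad\mathcal G=\sigma(\theta,U,Y_0,\dots,Y_\theta),
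$$

$$
D=-\frac{\mathbb E[(Y_{\theta'}-Y_\theta-\eta U)\mathbf 1_G\mid\mathcal G]}{\mathbb P(G^c\mid\mathcal G)} .
$$

Then $|D|\le2\sqrt\eta$.

If $Y_\theta\notin\mathcal K$, set $Z=Y$. Otherwise set $Z_t=Y_t$ for $t\le\theta$, and

$$
Z_{\theta+1+j}=Y_\theta+\eta U+\xi_j(z-Y_\theta),\qquad0\le j\le n .
$$

For $t\ge\theta'$, set

$$
Z_t=\begin{cases}Z_{\theta'-1}&\text{if }\xi_n\ne0,\\ Y_t&\text{if }\xi_n=0\text{ and }G\text{ occurs},\\ Z_{\theta'-1}+D+\eta^{1/4}V&\text{if }\xi_n=0\text{ and }G\text{ does not occur}.\end{cases}
$$

To see that $Z$ is a martingale, reveal $\theta$ at date $0$. On $\{Y_\theta\in\mathcal K\}$, reveal only $U$ and the successive values of $\xi$ between $\theta$ and $\theta'$. At date $\theta'$, reveal $\kappa$, $V$ and the path of $Y$ up to $\theta'$. The definition of $D$ centers the step into $\theta'$, and all other steps are clearly centered.

By (6.8), on $\{Y_\theta\in\mathcal K\}$ all the values $Z_\theta,\dots,Z_{\theta'}$ lie in $I^d$.

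**Step 3: restoring the marginals.** We have $\mathrm{Law}(Z_{t,i})\le\mu_{t,i}+\sigma_{t,i}$, where $\sigma_{t,i}$ collects the cases in which $Z_t$ is not defined to be $Y_t$. This measure is supported on $I$ and vanishes for $t\le s_0N$. The independent noises $U$ and $V$ bound its density by

$$
\frac{n+1}{2\eta|\Theta|}+\frac q{2\eta}+\frac{\mathbb P(G^c,\,Y_\theta\in\mathcal K)}{2\eta^{1/4}}.
$$

By (6.9), this is at most $\eta^{1/4}\le\varepsilon\gamma$ for large $N$. Thus $\sigma_{t,i}\le\varepsilon\mu_{t,i}$ by (A). Consequently,

$$
\nu_{t,i}:=\varepsilon^{-1}\big(\mu_{t,i}-(1-\varepsilon)\mathrm{Law}(Z_{t,i})\big)
$$

are probability measures, and their means do not depend on $t$.

We next check that their potentials increase. Put

$$
\Lambda_x(y,y')=|y'-x|-|y-x|-\mathrm{sgn}(y-x)(y'-y).
$$

This quantity lies in $[0,2|y'-y|]$ and vanishes unless $x$ is between $y$ and $y'$. Since $Z$ is a martingale, the potential of its $i$-th coordinate increases at step $t$ by $\mathbb E\Lambda_x(Z_{t,i},Z_{t+1,i})$. There are three contributions.

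- Steps copied from $Y$ contribute at most $u_{\mu_{t+1,i}}(x)-u_{\mu_{t,i}}(x)$.
- The inserted steps into $\theta+1$ and $\theta'$ have length at most $3\eta^{1/4}$. Each occurs at step $t$ with probability at most $1/|\Theta|$. Together they contribute at most $12\eta^{1/4}/|\Theta|$.
- Given all variables except $U$, a step driven by $\xi$ of length $\Delta$ straddles $x$ with probability at most $\Delta/(2\eta)$. These steps contribute at most

$$
\frac{\beta^2}{\eta|\Theta|}\sum_j\mathbb E(\xi_{j+1}-\xi_j)^2=\frac{\beta^2\,\mathbb E\xi_n^2}{\eta|\Theta|}\le\frac{4\beta^2q}{\eta|\Theta|}.
$$

The last two contributions vanish unless $x\in I$ and $t\ge s_0N$. For large $N$, their sum is at most $13\eta^{1/4}/|\Theta|$, which is at most $\varepsilon\gamma/N$ by (6.8). By (A), $u_{\nu_{t,i}}$ is therefore nondecreasing in $t$.

Strassen's theorem now gives a martingale $Z^\circ$ with independent coordinates and marginals $\nu_{t,i}$. By construction,

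$$
(1-\varepsilon)\mathrm{Law}(Z)+\varepsilon\,\mathrm{Law}(Z^\circ)\in\mathrm{VMT}^N.\tag{6.10}
$$

**Step 4: replacing $\xi$ by $\xi'$.** Define $Z'$ by the formulas for $Z$, with $\xi'$ in place of $\xi$. Given $(Y,\theta,U,V,\kappa)$, the values of $Z$ at $k_N+2$ dates depend on $\xi$ at no more than $k_N+3$ fixed indices, one of which is $n$. Hence $Z'$ and $Z$ have the same $(k_N+2)$-marginals.

Using an independent coin, let $X=Z'$ with probability $1-\varepsilon$ and $X=Z^\circ$ otherwise. Assertion 1 follows from (6.10).

For assertion 2, suppose that all of the following hold:

- the coin selects $Z'$;
- $Y_\theta\in\mathcal K$ and $G$ occurs;
- $\xi'$ reaches $1$ and ends at $0$;
- no fixing date lies strictly between $\theta$ and $\theta'$.

Then $X$ visits $z+\eta U\in O$ and agrees with $Y$ at every fixing date. These conditions fail with total probability at most

$$
2\varepsilon+\sqrt\eta+o(1)+q+m(n+1)/|\Theta|,
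$$

which is at most $4\varepsilon$ for large $N$. $\square$

### Proof of Proposition 3.1

Let $X$ have law in $\mathrm{VMT}^N_k$. Put $V_t=(X_t,(X_{t_j})_{t_j\le t})$ for $t\le t_m$, and $V_t=X_t$ afterwards. Each $V_t$ involves at most $m$ dates, so $\mathbb E[X_{t+1}\mid V_t]=X_t$.

Take the Markov chain whose consecutive pairs have the laws of $(V_t,V_{t+1})$. Its price component is a true martingale with the prescribed marginals. Its state at $t_m$ records its fixings and has the law of $V_{t_m}$, so $f$ has the same expectation as under $X$. Thus $P_k^N(f)\le P^N(f)$. The reverse inequality is trivial. $\square$

### Proof of Theorem 3.2

Since $c_N\le f_1$, Proposition 3.1 gives $P^N_{k_N}(c_N)\le P^N(f_1)$.

Conversely, apply Proposition 3.5 to any $\pi\in\mathrm{VMT}^N$. The law of $X$ belongs to $\mathrm{VMT}^N_{k_N}$, and $c_N(X)=f_1(Y)$ with probability at least $1-\varepsilon$. Hence, for large $N$,

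$$
P^N_{k_N}(c_N)\ge P^N(f_1)-2\varepsilon\max(\|f_0\|_\infty,\|f_1\|_\infty).
$$

The last assertion is the case $f_0=0$, $f_1=1$. $\square$

### Proof of Theorem 3.3

Let $X$ be a nonnegative real martingale of order $k\ge4$, and let $0<B<B'<K$. In this proof, put

$$
n=\lfloor k/4\rfloor,\qquad J=\lfloor\log_2N\rfloor+2,\qquad\delta=1-B/B'.
$$

We show that

$$
\Big(1-\frac{112J^2}{n\delta^2}\Big)\,\mathbb P\big(\min_tX_t\le B\big)\le\frac{\mathbb E(K-X_N)^++7K4^{-n}}{K-B'}.\tag{6.11}
$$

The theorem follows by applying (6.11) to each coordinate and summing, then letting $N\to\infty$ and $B'\downarrow B$. By scaling, we may assume $B'=1$.

**Step 1: a quadratic barrier detector.** Let $\bar x=\min(\max(x,B),1)$. For $0\le j\le J-2$, put

$$
a_{j,l}=\big((\bar X_{(l-1)2^j}-\bar X_{l2^j})^+\big)^2,\qquad A_{j,t}=\sum_{l\ge1:\ l2^j\le t}a_{j,l}.
$$

Define $L_{-1}=0$ and, for $t\ge0$,

$$
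L_t=\frac1J\Big((1-\bar X_0)^2+\sum_jA_{j,t}\Big).
$$

The process $L$ is nondecreasing, and it increases at date $t$ only if $X_t<1$.

Suppose $X_t\le B$. The binary expansion of $t$ splits $[0,t]$ into dyadic intervals, at most one of each length. Along them, together with the initial term $1-\bar X_0$, the total decrease is at least $\delta$. The Cauchy–Schwarz inequality gives

$$
L_N\ge\delta^2/J^2\qquad\text{on }\{\min_tX_t\le B\}.\tag{6.12}
$$

**Step 2: moments.** Let $\chi$ be the convex $C^1$ function with $\chi''=2\cdot\mathbf 1_{[B,1]}$ and $\chi=0$ on $[1,\infty)$. On $[0,\infty)$ it satisfies $0\le\chi\le1$ and

$$
\chi(y)-\chi(x)-\chi'(x)(y-x)\ge(\bar y-\bar x)^2 .
$$

Fix $j$, and let $g\ge0$ be a bounded function of at most $k-1$ dates up to $l_02^j$. Apply the last inequality to each later interval of the grid and multiply by $g$. The linear terms have mean zero by (2.1), and the values of $\chi$ telescope. Hence

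$$
\mathbb E\Big[g\sum_{l>l_0}a_{j,l}\Big]\le\mathbb Eg .
$$

By induction, $\mathbb E\sum_{l_1<\dots<l_r}a_{j,l_1}\cdots a_{j,l_r}\le1$ whenever $2r\le k$.

Expand $A_{j,N}^{2n}$, group the terms by their distinct indices, and use $a_{j,l}\le1$. The expectation is then at most the total number of surjections from $[2n]$ onto the sets $[r]$, $r\le2n$. This number is at most $(2n)^{2n}$. By Jensen's inequality,

$$
\mathbb EL_N^{2n}\le(2n)^{2n}.\tag{6.13}
$$

**Step 3: a polynomial stopping rule.** Let $T_n$ be the Chebyshev polynomial, and put

$$
Q(y)=\frac{1-T_n(1-2y)}{2n^2y},\qquad S(y)=\frac{\int_0^yQ^2}{\int_0^1Q^2}.
$$

The polynomial $S$ is increasing and has degree $2n-1$, with $S(0)=0$ and $S(1)=1$.

For $y=\sin^2\vartheta$ we have $Q(y)=\sin^2(n\vartheta)/(n^2\sin^2\vartheta)$. Thus $0\le Q\le1/(n^2y)$ on $(0,1]$ and $Q\ge4/\pi^2$ on $[0,n^{-2}]$. In particular, $\int_0^1Q^2\ge1/(7n^2)$. For $y\ge1$ we have $|Q(y)|\le(4y)^n/(n^2y)$. It follows that

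$$
1-\frac7{n^2y}\le S(y)\le1+7(4y)^{2n}\qquad(y>0).\tag{6.14}
$$

Put $h_t=S(L_t/(16n))$. This is a sum of bounded functions of at most $4n\le k$ dates up to $t$. It is nondecreasing, starts from $h_{-1}=0$, and increases only when $X_t<1$. By (2.1) and summation by parts,

$$
0=\mathbb E\sum_{t=0}^{N-1}h_t(X_{t+1}-X_t)=\mathbb E\sum_{t=0}^N(h_t-h_{t-1})(X_N-X_t)\ge\mathbb E[h_N(X_N-1)].
$$

Together with (6.13) and (6.14), this gives

$$
(K-1)\,\mathbb Eh_N\le\mathbb E[h_N(K-X_N)^+]\le\mathbb E(K-X_N)^++7K4^{-n}.
$$

Finally, $h_N\ge0$ everywhere. By (6.12) and (6.14), $h_N\ge1-112J^2/(n\delta^2)$ on $\{\min_tX_t\le B\}$. This proves (6.11). $\square$

### Proof of Theorem 3.4

For assertion 1, apply Lemma 3.6 with $\ell=1$, with $k+2$ in place of $k$, and with $R=\lfloor\log N/(2C_1\log\log N)\rfloor$. Extend $\xi'$ constantly up to date $N$. It is a martingale of order $k$, and

$$
\mathbb E\max_t|\xi'_t|^p\ge1-q,\qquad\mathbb E|\xi'_N|^p\le2^pq,\qquad q=O(\log\log N/\log N).
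$$

For assertion 2, take independent pairs $(\xi^{(j)},\xi'^{(j)})$, $j\ge1$, from Lemma 3.6. Use $\ell=1$, use $k+1$ in place of $k$, and arrange that $q_j\le\varepsilon2^{-j}$. Run the processes $\xi^{(j)}$ one after another, and freeze the path as soon as one of them ends away from $0$. This gives a martingale.

Let $X$ be built in the same way from the processes $\xi'^{(j)}$. The values at any $k$ dates depend on at most $k+1$ values of each piece. By independence, $X$ has the same $k$-marginals as the martingale. With probability at least $1-\varepsilon$, every piece of $X$ reaches $1$ and returns to $0$. $\square$
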